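# A short proof of the Monte Carlo formula for the normalising constant of the G-Wishart distribution

Claude

*Autonomous unpublished manuscript*

SUMMARY

Atay-Kayis & Massam (2005) expressed the normalising constant of the G-Wishart distribution as an explicit factor times an expectation over independent chi-squared and standard normal variables. Their derivation passes through two parametrisations by incomplete triangular matrices, each with its own completion rule and its own Jacobian. We give a shorter proof, valid for every undirected graph, every numbering of its vertices, every shape parameter $\delta>0$ and every positive definite inverse scale matrix $D$. One matrix multiplication gives the completion rule. It also shows that each free entry of the simulated precision matrix, given the entries before it, is normal or is a shifted and scaled chi-squared variable. The formula follows on comparing the Wishart integrand with the product of these univariate densities.

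Some keywords: Choleski decomposition; Conditional density; G-Wishart distribution; Nondecomposable graphical Gaussian models; Normalising constant.

## 1 Introduction

Let $G=(V,E)$ be an undirected graph on $V=\{1,\ldots,p\}$, each edge being written as a pair $(i,j)$ with $i<j$. In the graphical Gaussian model attached to $G$, the precision matrix $K$ ranges over the cone $M^+(G)$ of positive definite matrices that vanish at the missing edges. The usual conjugate prior for $K$ is the G-Wishart distribution (Roverato, 2002), whose density on this cone is $g(K)/I_G(\delta,D)$, where

$$
g(K)=|K|^{(\delta-2)/2}\exp\{-\tfrac12\operatorname{tr}(KD)\},\qquad I_G(\delta,D)=\int_{M^+(G)}g(K)\,dK. \tag{1}
$$

Here $\delta>0$, the matrix $D$ is positive definite and $dK=\prod_i dK_{ii}\prod_{(i,j)\in E}dK_{ij}$.

Bayesian comparison of graphs requires ratios of such constants. Theorem 1 of Atay-Kayis & Massam (2005) makes them accessible to simulation, whether or not $G$ is decomposable, by writing $I_G(\delta,D)$ as a known multiple of the mean of a bounded function of independent chi-squared and normal variables. Our purpose is to give a simpler proof of that theorem. It was stated in the setting $\delta>2$, $D^{-1}\in M^+(G)$, which is contained in ours.

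Earlier derivations treat the problem as one of transforming the integral (1). Roverato (2002) passes from $K$ to the free entries of its Choleski factor $\phi$. Atay-Kayis & Massam (2005) quote his Jacobian and then pass to the free entries of $\psi=\phi T^{-1}$, where $D^{-1}=T^\top T$; this calls for a second completion rule and a second Jacobian. Dobra et al. (2011, §2) use the same two stages. Uhler et al. (2018, Theorem 2.2) need only one Jacobian, and their integral yields the formula when $D$ is the identity. For general $D$, however, it keeps the off-diagonal entries of $D$ in the exponent, so that the passage to $\psi$ remains to be made.

We start instead from the simulation, and ask for the density of the matrix $K$ that it produces. This density can be written down one entry at a time. For the ordinary Wishart distribution, the chi-squared and normal variables go back to Bartlett (1933), and conditioning is a known route to the density (Ghosh & Sinha, 2002). For decomposable graphs, conditional gamma and normal laws appear, for example, in Tjelmeland & Kvaløy (2025, §4.3). Drawing the unconstrained coordinates in sequence, while each constrained coordinate contributes a weight, is the idea of likelihood weighting (Fung & Chang, 1990) and of sequential imputation (Kong et al., 1994). What we add is the observation that this point of view proves the formula directly, for all $G$ and $D$.

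The one identity that we need is given in §2, and the theorem is proved in §3.1. We take for granted only the existence and uniqueness of the Choleski decomposition, and the rule that a joint density is the product of successive conditional densities. In §4 we compare the argument with the original one.

## 2 Preliminaries: the cone $M^+(G)$ in triangular coordinates

We keep the notation of Atay-Kayis & Massam (2005). Put

$$
\mathcal V=\{(i,i):i\in V\}\cup E,\qquad \bar{\mathcal V}=\{(i,j):i<j,\ (i,j)\notin E\}.
$$

Matrix entries indexed by $\mathcal V$ are called free. Let $\nu_i$ be the number of neighbours $j$ of $i$ with $j>i$, and let $b_i-1$ be the total number of neighbours of $i$. The pairs $(i,j)$, $i\le j$, are ordered lexicographically, that is row by row, and the word 'earlier' refers to this order.

Let $M^{\triangleleft}$ be the group of upper triangular $p\times p$ matrices with positive diagonal, and write $D^{-1}=T^\top T$ with $T=(t_{ij})\in M^{\triangleleft}$. By the Choleski decomposition, the relation

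$$
K=(\psi T)^\top(\psi T) \tag{2}
$$

is a one-to-one correspondence between matrices $\psi\in M^{\triangleleft}$ and positive definite matrices $K$. Throughout, $K$ and $\psi$ are linked by (2). Since $|K|=\prod_i(t_{ii}\psi_{ii})^2$ and $\operatorname{tr}(KD)=\operatorname{tr}(\psi^\top\psi)$, we have

$$
g(K)=\prod_{i=1}^p(t_{ii}\psi_{ii})^{\delta-2}\prod_{i\le j}e^{-\psi_{ij}^2/2}. \tag{3}
$$

The following identity does not involve the graph.

**Lemma 1.** *For $i\le j$,*

$$
K_{ij}=a_{ij}+t_{ii}t_{jj}\,\psi_{ii}\psi_{ij}, \tag{4}
$$

*where*

$$
a_{ij}=\sum_{r=1}^{i-1}(\psi T)_{ri}(\psi T)_{rj}+t_{ii}\psi_{ii}\sum_{l=i}^{j-1}\psi_{il}t_{lj}
$$

*depends only on entries of $\psi$ earlier than $(i,j)$.*

*Proof.* In the last term of $K_{ij}=\sum_{r=1}^{i}(\psi T)_{ri}(\psi T)_{rj}$, substitute $(\psi T)_{ii}=t_{ii}\psi_{ii}$ and $(\psi T)_{ij}=\sum_{l=i}^{j}\psi_{il}t_{lj}$. This gives (4). The first term of $a_{ij}$ involves only rows $1,\ldots,i-1$ of $\psi$. The second vanishes if $j=i$, and otherwise involves only $\psi_{ii},\ldots,\psi_{i,j-1}$. □

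By (4), $K$ belongs to $M^+(G)$ if and only if $\psi_{ij}=-a_{ij}/(t_{ii}t_{jj}\psi_{ii})$ for all $(i,j)\in\bar{\mathcal V}$. Written out with $t_{\langle lj]}=t_{lj}/t_{jj}$, this condition is

$$
\psi_{ij}=-\sum_{l=i}^{j-1}\psi_{il}t_{\langle lj]}-\frac1{\psi_{ii}}\sum_{r=1}^{i-1}\Big(\sum_{l=r}^{i}\psi_{rl}t_{\langle li]}\Big)\Big(\sum_{l=r}^{j}\psi_{rl}t_{\langle lj]}\Big),\qquad (i,j)\in\bar{\mathcal V}, \tag{5}
$$

which is the completion rule (31)–(32) of Atay-Kayis & Massam (2005). Its right-hand side contains only earlier entries. Thus any choice of free entries $\psi^{\mathcal V}=(\psi_{ij},(i,j)\in\mathcal V)$ with all $\psi_{ii}>0$ has exactly one completion satisfying (5), and each $K\in M^+(G)$ arises from exactly one such choice.

**Example 1.** Let $G$ be the four-cycle with missing edges $(1,4)$ and $(2,3)$, and let $D$ be the identity. Then (4) reads $K_{14}=\psi_{11}\psi_{14}$ and $K_{23}=\psi_{12}\psi_{13}+\psi_{22}\psi_{23}$ at these two pairs. The completion is therefore $\psi_{14}=0$ and $\psi_{23}=-\psi_{12}\psi_{13}/\psi_{22}$.

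## 3 The normalising constant as an expectation

### 3.1 The method

The simulation of Atay-Kayis & Massam (2005) produces a random element of $M^+(G)$ in two steps.

*Step 1.* Draw the free entries of $\psi$ independently, with $\psi_{ii}>0$ and

$$
\psi_{ii}^2\sim\chi^2_{\delta+\nu_i}\quad(i\in V),\qquad \psi_{ij}\sim N(0,1)\quad((i,j)\in E). \tag{6}
$$

*Step 2.* Complete $\psi$ by (5) and form $K$ by (2).

**Lemma 2.** *With respect to $dK$, the resulting matrix has density*

$$
q(K)=\prod_{i=1}^p\frac{\psi_{ii}^{\delta+\nu_i-2}\,e^{-\psi_{ii}^2/2}}{2^{(\delta+\nu_i)/2}\,\Gamma\big(\frac{\delta+\nu_i}{2}\big)\,t_{ii}^2}\ \prod_{(i,j)\in E}\frac{e^{-\psi_{ij}^2/2}}{\sqrt{2\pi}\;t_{ii}t_{jj}\psi_{ii}},\qquad K\in M^+(G). \tag{7}
$$

*Proof.* Fix $(i,j)\in\mathcal V$. By (4) and (5), the earlier free entries of $\psi$ determine the earlier free entries of $K$. The converse also holds: the non-free entries of $K$ are zero, and the equations (4) can be solved in order for the entries of $\psi$, taking the positive root on the diagonal.

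Conditioning on the earlier free entries of $K$ is therefore the same as conditioning on those of $\psi$. This fixes $a_{ij}$, and also $\psi_{ii}$ if $i<j$, while by independence it leaves the law of $\psi_{ij}$ unchanged. Hence, by (4), the conditional laws are

$$
K_{ii}\sim a_{ii}+t_{ii}^2\,\chi^2_{\delta+\nu_i},\qquad K_{ij}\sim N\{a_{ij},(t_{ii}t_{jj}\psi_{ii})^2\}\quad((i,j)\in E).
$$

By §2, the possible values of $K$ are exactly the points of $M^+(G)$. At such a point the standardised values $(K_{ii}-a_{ii})/t_{ii}^2$ and $(K_{ij}-a_{ij})/(t_{ii}t_{jj}\psi_{ii})$ equal $\psi_{ii}^2$ and $\psi_{ij}$. The conditional densities are thus the factors of (7), and the joint density is their product. □

It remains to compare (7) with (3).

**Theorem 1** (Atay-Kayis & Massam, 2005). *Let $G$ be any undirected graph on $\{1,\ldots,p\}$, let $\delta>0$ and let $D$ be positive definite, with $D^{-1}=T^\top T$ and $T\in M^{\triangleleft}$. Then*

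$$
I_G(\delta,D)=C_{\delta,T}\;\mathbb E\{f_T(\psi^{\mathcal V})\}, \tag{8}
$$

*where*

$$
C_{\delta,T}=\prod_{i=1}^p2^{(\delta+\nu_i)/2}(2\pi)^{\nu_i/2}\,\Gamma\Big(\frac{\delta+\nu_i}2\Big)\,t_{ii}^{\delta+b_i-1},\qquad
f_T(\psi^{\mathcal V})=\exp\Big(-\frac12\sum_{(i,j)\in\bar{\mathcal V}}\psi_{ij}^2\Big).
$$

*In the expectation, the free entries of $\psi$ are mutually independent with the laws (6), and the other entries are the functions of them defined by (5).*

*Proof.* In the denominator of the product over $E$ in (7), the factor $\sqrt{2\pi}\,\psi_{ii}$ occurs $\nu_i$ times and the factor $t_{ii}$ occurs $b_i-1$ times. Therefore

$$
C_{\delta,T}\,q(K)=\prod_{i=1}^p(t_{ii}\psi_{ii})^{\delta-2}\prod_{(i,j)\in\mathcal V}e^{-\psi_{ij}^2/2}.
$$

This is (3) without the factors indexed by $\bar{\mathcal V}$, so that

$$
g(K)=C_{\delta,T}\,f_T(\psi^{\mathcal V})\,q(K),\qquad K\in M^+(G). \tag{9}
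$$

Integrating (9) over $M^+(G)$ and using Lemma 2 gives (8). □

Since $0<f_T\le1$, the proof also shows that $0<I_G(\delta,D)\le C_{\delta,T}$; convergence of (1) was not assumed.

**Example 2.** As a check with a non-diagonal $T$, take two vertices and no edge, and put $\tau=t_{12}/t_{22}$. Then $\psi_{12}=-\tau\psi_{11}$ and $\mathbb E(f_T)=(1+\tau^2)^{-\delta/2}$. Since $D_{11}=(1+\tau^2)/t_{11}^2$ and $D_{22}=1/t_{22}^2$, formula (8) gives $2^\delta\,\Gamma(\delta/2)^2(D_{11}D_{22})^{-\delta/2}$. This is the product of the two gamma integrals to which (1) reduces.

### 3.2 Sampling from the G-Wishart distribution

By (9), the matrix produced by Steps 1 and 2 is itself G-Wishart only when $f_T$ is constant, which fails in Example 2 if $\tau\ne0$. If each draw is retained with probability $f_T(\psi^{\mathcal V})$, the retained matrices have density proportional to $f_Tq$, hence to $g$, and the acceptance rate is $I_G(\delta,D)/C_{\delta,T}$. Corrections of this kind are known: see Wang & Carvalho (2010) for rejection sampling and Mitsakakis et al. (2011) for a Metropolis–Hastings version.

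## 4 Comparison with the original derivation

Table 1 shows what takes the place of each part of the original proof.

| Task | Atay-Kayis & Massam (2005) | Present proof |
|---|---|---|
| Imposing the zeros | Completion of $\phi$ (their Proposition 2), then of $\psi$ (their Lemma 2) | Set (4) equal to zero |
| Handling $dK$ | Jacobians of $K\mapsto\phi^{\mathcal V}$ and $\phi^{\mathcal V}\mapsto\psi^{\mathcal V}$ (their Lemmas 1 and 3), then $\psi_{ii}\mapsto\psi_{ii}^2$ | Read (4) as a univariate change of location and scale |
| Finding the constant | Successive forms of the integral (their (27) and (36)–(38)) | The pointwise identity (9) |

Table 1: The ingredients of the two proofs.

The saving has two sources. First, the constraints are never solved for $\phi$, so the map between $\phi^{\mathcal V}$ and $\psi^{\mathcal V}$ does not arise. That map is the delicate part of the original argument: although $\phi=\psi T$ is linear in $\psi$, a free entry of $\phi$ may involve non-free entries of $\psi$, which are in general nonlinear in $\psi^{\mathcal V}$.

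Secondly, the integral stays in the coordinates $K_{ij}$, and the multivariate change-of-variables theorem is not needed. The factors that the earlier Jacobians supply appear in (7) as the scale parameters of univariate laws. This also explains the degrees of freedom $\delta+\nu_i$. Row $i$ of $K$ has $\nu_i$ free entries to the right of the diagonal, each with conditional standard deviation proportional to $\psi_{ii}$, and each is offset by one additional degree of freedom for $\psi_{ii}^2$.

## 5 References

Atay-Kayis, A. & Massam, H. (2005). A Monte Carlo method for computing the marginal likelihood in nondecomposable Gaussian graphical models. *Biometrika* **92**, 317–35. Statements and equations are cited by their numbers in the manuscript version.

Bartlett, M. S. (1933). On the theory of statistical regression. *Proc. R. Soc. Edinb.* **53**, 260–83.

Dobra, A., Lenkoski, A. & Rodriguez, A. (2011). Bayesian inference for general Gaussian graphical models with application to multivariate lattice data. *J. Am. Statist. Assoc.* **106**, 1418–33. Cited from arXiv:1005.4094.

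Fung, R. & Chang, K.-C. (1990). Weighing and integrating evidence for stochastic simulation in Bayesian networks. In *Uncertainty in Artificial Intelligence 5*, pp. 209–19. Amsterdam: North-Holland.

Ghosh, M. & Sinha, B. K. (2002). A simple derivation of the Wishart distribution. *Am. Statistician* **56**, 100–1.

Kong, A., Liu, J. S. & Wong, W. H. (1994). Sequential imputations and Bayesian missing data problems. *J. Am. Statist. Assoc.* **89**, 278–88.

Mitsakakis, N., Massam, H. & Escobar, M. D. (2011). A Metropolis-Hastings based method for sampling from the G-Wishart distribution in Gaussian graphical models. *Electron. J. Statist.* **5**, 18–30.

Roverato, A. (2002). Hyper inverse Wishart distribution for non-decomposable graphs and its application to Bayesian inference for Gaussian graphical models. *Scand. J. Statist.* **29**, 391–411.

Tjelmeland, H. & Kvaløy, H. B. (2025). An MCMC hypothesis test to check a claimed sampler: applied to a claimed sampler for the G-Wishart distribution. arXiv:2505.24400.

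Uhler, C., Lenkoski, A. & Richards, D. (2018). Exact formulas for the normalizing constants of Wishart distributions for graphical models. *Ann. Statist.* **46**, 90–118. Cited from arXiv:1406.4901.

Wang, H. & Carvalho, C. M. (2010). Simulation of hyper-inverse Wishart distributions for non-decomposable graphs. *Electron. J. Statist.* **4**, 1470–5.
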